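\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}^2}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\RNO}{\mathcal{RNO}^{1,L}}
\DeclareMathOperator{\ReLU}{ReLU}
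\DeclareMathOperator{\tr}{tr}

\title{Learning Infinitely Many LQ Mean Field Games\\ in Hilbert Spaces: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firoozi, Kratsios and Yang showed that Lipschitz neural operators can learn, from random examples, the map that sends the coefficients of a linear-quadratic mean field game on a Hilbert space to its equilibrium. We give a short proof of their theorem from textbook facts alone.

The proof has three parts. (i) The equilibrium is computed by inverting three bounded linear operators, which shows that it is Lipschitz in the coefficients without any Riccati equation. (ii) One grid and one union bound control the generalization gap. (iii) Fej\'er means give approximating networks with two hidden layers and the prescribed Lipschitz constant. The argument also gives success probability $1-\delta$ in place of $p^N-\delta$, where $N$ is the sample size and $p$ is the probability of the compact set of games under study.
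\end{abstract}

\section{Introduction}

Mean field games (MFGs) describe Nash equilibria in large populations of similar agents \cite{HMC,LL}. In the linear-quadratic (LQ) case, their theory extends to states and controls in Hilbert spaces \cite{LF,FGG}, as needed for models with delay or memory. When the coefficients, or \emph{rules}, of a game are uncertain, a whole family of games must be solved. It is then natural to learn the \emph{rules-to-equilibrium} map from solved examples.

Firoozi, Kratsios and Yang \cite[Theorem 3.3]{FKY} gave a probably approximately correct (PAC) guarantee for learning this map by empirical risk minimization over Lipschitz neural operators. Guarantees for finite-state games have since been obtained in \cite{HCL}, but we know of no other proof of the Hilbert space theorem.

Most of the proof in \cite{FKY} is a stability analysis. Three coefficients are perturbed one at a time, and each perturbation is followed through an operator Riccati equation, a forward-backward system, the closed-loop state and the feedback law. The learning part then invokes the network construction of Hong and Kratsios \cite{HK}, and Lei's multiscale bound and concentration inequality for Wasserstein distances \cite{Lei}.

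\paragraph{Contributions.}
We keep the division of \cite{FKY} into stability, generalization and approximation, and prove each part directly. No result of \cite{FKY,LF,HK,Lei} is used. Theorem~\ref{thm:main} holds for every compact set of admissible rules, with probability $1-\delta$ and with a network size independent of $\delta$. It does not need the restriction $\|G\|\|\widehat F_2\|<1$ on the terminal cost that is implicit in \cite[Lemma 4.1]{FKY}. Corollary~\ref{cor:printed} recovers the inequality of \cite[Theorem 3.3]{FKY} with its printed constants.

\paragraph{Technical Contributions.}
The simplification comes from combining three known ideas.

For stability, we treat the cost as a quadratic form on the space of controls. This is the classical Hilbert space method; see \cite{MY} for stochastic games and \cite{ANV,FMP} for linear operator equations in MFGs. As in \cite{LF}, the consistency condition is solved on a short horizon. Our observation is that the resulting formula already proves joint Lipschitz continuity in the rules.

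For generalization, we pass through a single quantizer, as in \cite{CR}. We then take a union bound over signs, as in the Bretagnolle--Huber--Carol inequality \cite[Proposition A.6.6]{VW}. Including the quantization error in the test functions gives the rate, which is Lei's, and the confidence term in one step.

For approximation, we smooth the target, approximate it together with its derivative, and shrink slightly. Eckstein \cite{Eck} used this scheme for scalar functions on bounded sets. We carry it out explicitly with Fourier series, a device that goes back to \cite{GW,HSW}. Vector-valued density is now known even under layerwise norm constraints \cite{Gou,MFS}; we do not need those stronger results.

\paragraph{Organization of the Paper.}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Stability is proved in Section~\ref{sec:stab} and the learning guarantee in Section~\ref{sec:learn}. Appendix~\ref{app} states the textbook facts (F1)--(F5) that we quote.

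\section{Preliminaries}\label{sec:prelim}

The setting is that of \cite[Section 2]{FKY}.

\subsection{LQ MFGs in Hilbert Spaces}

Let $H,U,V$ be real separable Hilbert spaces. On a filtered probability space satisfying the usual conditions, let $W$ be a $V$-valued $Q$-Wiener process with $\tr Q<\infty$, and let $\xi\in L^2(\Omega;H)$ be $\mathcal F_0$-measurable. Write $\cM(H)$ for the progressively measurable $H$-valued processes with $\|x\|_{\cM}^2=\E\int_0^T\|x(t)\|^2dt<\infty$, and similarly for other target spaces.

Controls belong to $\cU=\cM(U)$ and mean fields to $\cG=C([0,T];H)$. Given $u\in\cU$ and $g\in\cG$, the state is the mild solution of
\begin{equation}\label{eq:state}
dx=(Ax+Bu+F_1g)\,dt+(Dx+Eu+F_2g+\sigma)\,dW,\qquad x(0)=\xi,
\end{equation}
and the cost is
\[
J_g(u)=\E\int_0^T\Big(\|M^{1/2}(x-\widehat F_1g)\|^2+\|u\|^2\Big)dt+\E\|G^{1/2}(x(T)-\widehat F_2g(T))\|^2 .
\]
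Here $A$ generates a $C_0$-semigroup on $H$. The other coefficients are bounded: $B\in\cL(U,H)$, $\sigma\in\cL(V,H)$, $D,F_2\in\cL(H,\cL(V,H))$, $E\in\cL(U,\cL(V,H))$ and $F_1,\widehat F_1,\widehat F_2,M,G\in\cL(H)$, with $M,G\ge0$. A pair $(g,u)$ is an \emph{equilibrium} if $u$ minimizes $J_g$ and $\E x(t)=g(t)$ for all $t$.

\subsubsection{Rules and the Equilibrium Map}

Fix a \emph{reference model}: a triple $(A^\dagger,B^\dagger,F_2^\dagger)$ together with all the other data above except $T$. Only the triple will vary. A \emph{rule} is a point
\[
\theta=(A-A^\dagger,\,B-B^\dagger,\,F_2-F_2^\dagger)\in\cH=\mathcal{HS}(H)\oplus\mathcal{HS}(U,H)\oplus\mathcal{HS}(H,\mathcal{HS}(V,H)),
\]
where $\mathcal{HS}$ denotes Hilbert--Schmidt operators. The norm $\|\theta\|$ dominates the operator norm of each component. Fix radii $\rho_A,\rho_B,\rho_{F_2}>0$, and let $\BB$ be the set of rules whose components have norms at most these radii. When the game with rule $\theta$ has a unique equilibrium $(g,u)$, put $\fR(\theta)=u$.

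As in \cite{FKY}, $\cU$ is separable, and we fix orthonormal bases $(e_i)_{i\ge1}$ of $\cH$ and $(\eta_i)_{i\ge1}$ of $\cU$. A finite basis is padded with zero vectors.

\subsection{Sampling in Infinite Dimensions}

The sub-Gaussian norm of a real random variable is $\|\zeta\|_{\psi_2}=\inf\{t>0:\E e^{\zeta^2/t^2}\le2\}$.

\begin{assumption}[Sampling Distribution]\label{ass}
The rules $X,X_1,\dots,X_N$ are i.i.d.\ with law $\mu$ on $\cH$, and there are $b,r_0>0$ such that $\|\langle X,e_i\rangle\|_{\psi_2}\le be^{-r_0i}$ for all $i\ge1$.
\end{assumption}

This follows from \cite[Assumption 2.3]{FKY}, which also asks that the coordinates be centred and independent. We write $\mu_N$ for the empirical measure of $X_1,\dots,X_N$, and $\mu\varphi$ for $\int\varphi\,d\mu$. For a target $f:\cH\to\cU$, the risk and the empirical risk of a map $\Psi:\cH\to\cU$ are
\[
\Risk(\Psi)=\int\|\Psi-f\|_\cU\,d\mu,\qquad \Risk_N(\Psi)=\int\|\Psi-f\|_\cU\,d\mu_N .
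\]

\subsection{Neural Operators}

Define $P_k:\cH\to\R^k$ by $P_k\theta=(\langle\theta,e_i\rangle)_{i\le k}$, and $E_k:\R^k\to\cU$ by $E_kz=\sum_{i\le k}z_i\eta_i$. A \emph{ReLU network} is a composition of affine maps with $\ReLU(t)=\max\{t,0\}$ applied coordinatewise between them. Its \emph{size} is the number of its nonzero weights and biases.

\begin{definition}[Residually Guided Neural Operators, {\cite[Definition 2.1]{FKY}}]
Let $y^\dagger=\fR(0)$ be the reference equilibrium strategy. The class $\RNO_C$ consists of the $L$-Lipschitz maps $\cH\to\cU$ of the form $y^\dagger+E_{k'}\circ\hat h\circ P_k$, where $k,k'\ge1$ and $\hat h$ is a ReLU network of size at most $C$.
\end{definition}

The reference rule, by which inputs are shifted in \cite{FKY}, is the origin in our coordinates.

\section{Main Results}\label{sec:main}

\begin{proposition}[Well-Posedness and Lipschitz Stability]\label{prop:stab}
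There are $T^\star\in(0,1]$ and $L_0>0$, depending only on the reference model and the radii, such that for $T\le T^\star$ every $\theta\in\BB$ has a unique equilibrium, and
\[
\|\fR(\theta)-\fR(\theta')\|_\cU\le L_0\sqrt T\,\|\theta-\theta'\|\qquad(\theta,\theta'\in\BB).
\]
\end{proposition}

For a nonempty compact $\cK\subseteq\BB$, let $L_\cK\le L_0\sqrt T$ be the least Lipschitz constant of $\fR|_\cK$. By Kirszbraun's theorem (F3), $\fR|_\cK$ has an $L$-Lipschitz extension $\fR^\cK:\cH\to\cU$ for every $L\ge L_\cK$. Any such extension is called a \emph{regularized} rules-to-equilibrium map.

Fix any $r\in(0,r_0)$, and set
\[
\Delta_{N,\delta}=e^{-\sqrt{\log(N^{2r})}}+\sqrt{\frac{\log(2/\delta)}{N}} .
\]

\begin{theorem}[PAC-Learnability of Regularized Rules-to-Equilibrium Maps]\label{thm:main}
Under Assumption~\ref{ass} there is $\kappa=\kappa(b,r_0,r)>0$ with the following property. Let $T\le T^\star$, let $\cK\subseteq\BB$ be nonempty and compact, and let the target $f=\fR^\cK$ be an $L$-Lipschitz extension of $\fR|_\cK$. For every $\varepsilon>0$ there is $C\in\mathbb N$ such that, for all $N\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$ every minimizer $\widehat\Psi$ of $\Risk_N$ over $\RNO_C$ satisfies
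\begin{equation}\label{eq:main}
\Risk(\widehat\Psi)\le\varepsilon+\kappa L\,\Delta_{N,\delta}.
\end{equation}
\end{theorem}

The factor $\kappa$ corresponds to the unspecified constant in \cite[Lemma 5.2]{FKY}. That constant is not displayed in \cite[Theorem 3.3]{FKY}, so we also derive the form printed there. It asserts that some $\cK\subseteq\BB$ has positive measure, and therefore presupposes $\mu(\BB)>0$.

\begin{corollary}[The Printed Form of the Guarantee]\label{cor:printed}
Suppose also that $\mu(\BB)>0$, and take $L=L_\cK$ and $\bar L=2\max\{L_\cK,1\}$. For every $T\le T^\star$ there is a compact $\cK\subseteq\BB$ with $\mu(\cK)>0$ such that, for all $\varepsilon,\delta,N$ and with $C$ as above, every minimizer satisfies
\begin{equation}\label{eq:printed}
\Risk(\widehat\Psi)\le\varepsilon+\bar Le^{-\sqrt{\log(N^{2r})}}+\frac{\log(2/\delta)}{N}+\sqrt{\frac{\log(2/\delta)}{N}}
\end{equation}
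with probability at least $\mu(\cK)^N-\delta$. If moreover $T\le(\kappa L_0)^{-2}$, then \eqref{eq:printed} holds for every nonempty compact $\cK\subseteq\BB$, with probability at least $1-\delta$.
\end{corollary}

\begin{remark}
The first assertion of the corollary uses the freedom to choose $\cK$, and says much less than the theorem. For an arbitrary set and extension, a factor depending on $\mu$ is unavoidable. To see this, let $X$ be uniform on $\{0,\pm se_1\}$, and take $\cK=\{0\}$, $f(\theta)=y^\dagger+\langle\theta,e_1\rangle\eta_1$, $L=N=1$ and $\delta=1/6$. The constant map $f(X_1)$ minimizes $\Risk_N$ and has risk at least $2s/3$. For large $s$ it always violates \eqref{eq:printed}, although $\mu(\cK)-\delta>0$.
\end{remark}

\subsection{Supporting Results}

Once Proposition~\ref{prop:stab} is known, the game plays no further role. The theorem follows from two statements about Lipschitz maps.

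\begin{proposition}[Uniform Deviation Bound]\label{prop:dev}
Under Assumption~\ref{ass} there is $\kappa=\kappa(b,r_0,r)>0$ such that, for all $N\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
|\mu\varphi-\mu_N\varphi|\le\tfrac14\kappa\,\Delta_{N,\delta}\qquad\text{for every $1$-Lipschitz }\varphi:\cH\to\R .
\]
\end{proposition}

\begin{proposition}[Approximation with the Same Lipschitz Constant]\label{prop:approx}
Every $L$-Lipschitz $f:\cH\to\cU$ is the pointwise limit of maps $\Psi_k\in\RNO_{C(k,L)}$ with two hidden layers, where $C(k,L)$ depends only on $k$ and $L$.
\end{proposition}

\section{Proof of the Stability Estimate}\label{sec:stab}

In this section $T\le1$, and $c$ denotes constants that depend only on the reference model and the radii, and not on $T$. Call a family $(Z_\theta)_{\theta\in\BB}$ of vectors or bounded linear operators \emph{stable} if
\[
\|Z_\theta\|\le c,\qquad\|Z_\theta-Z_{\theta'}\|\le c\sqrt T\,\|\theta-\theta'\|\qquad(\theta,\theta'\in\BB).
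\]
Sums, products and Hilbert space adjoints of stable families are stable. So are inverses, provided they exist and have norm at most $c$, because
\[
Z_\theta^{-1}-Z_{\theta'}^{-1}=Z_\theta^{-1}(Z_{\theta'}-Z_\theta)Z_{\theta'}^{-1}.
\]
We build the equilibrium from stable families by these operations, usually omitting the index $\theta$.

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
\textbf{Step 1: The state.}
Let $\cX$ be the Banach space of adapted, mean-square continuous $H$-valued processes, with norm $\sup_t\|x(t)\|_{L^2(\Omega;H)}$. It contains $\cG$, and the expectation $\E:\cX\to\cG$ has norm at most $1$. For a strongly continuous $S:[0,T]\to\cL(H)$, put $|S|=\sup_t\|S(t)\|$ and
\[
(S*\phi)(t)=\int_0^tS(t-s)\phi(s)\,ds,\qquad(S\diamond\phi)(t)=\int_0^tS(t-s)\phi(s)\,dW(s).
\]
Cauchy--Schwarz and It\^o's isometry (F2) give
\begin{equation}\label{eq:basic}
\|S*\phi\|_\cX\le\sqrt T\,|S|\,\|\phi\|_{\cM},\qquad
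\|S\diamond\phi\|_\cX\le\sqrt{\tr Q}\,|S|\,\|\phi\|_{\cM},\qquad
\|x\|_{\cM}\le\sqrt T\,\|x\|_\cX .
\end{equation}
Both convolutions are mean-square continuous by dominated convergence. By (F1), the semigroup $S_\theta$ generated by $A$ satisfies $|S_\theta|\le c$ and $|S_\theta-S_{\theta'}|\le cT\|\theta-\theta'\|$.

The mild form of \eqref{eq:state} is
\begin{equation}\label{eq:mild}
x=a+\Lambda_0x+\Lambda_1u+\Lambda_2g,
\end{equation}
where $a\in\cX$ and the operators $\Lambda_0,\Lambda_1,\Lambda_2$, from $\cX,\cU,\cG$ respectively into $\cX$, are
\begin{align*}
a&=S_\theta(\cdot)\xi+S_\theta\diamond\sigma,&\Lambda_1u&=S_\theta*Bu+S_\theta\diamond Eu,\\
\Lambda_0x&=S_\theta\diamond Dx,&\Lambda_2g&=S_\theta*F_1g+S_\theta\diamond F_2g .
\end{align*}
All four are bounded by $c$, by \eqref{eq:basic}. To compare $\theta$ with $\theta'$, change one factor at a time. Changing $S_\theta$ costs $cT\|\theta-\theta'\|$. Changing $B$ costs $c\sqrt T\|\theta-\theta'\|$ by the first bound in \eqref{eq:basic}, and changing $F_2$ costs the same by the other two. Hence all four families are stable.

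Stochastic integrals have mean zero, so \eqref{eq:basic} also gives
\begin{equation}\label{eq:small}
\E\Lambda_0=0,\qquad\|\Lambda_0\|+\|\E\Lambda_1\|+\|\Lambda_2\|\le c\sqrt T .
\end{equation}
(The operator $\Lambda_1$ itself need not be small, since the control enters the noise.) Take $T^\star$ small enough that $\|\Lambda_0\|\le\frac12$. Then $(I-\Lambda_0)^{-1}$ has norm at most $2$, so it is stable, and
\[
x=(I-\Lambda_0)^{-1}(a+\Lambda_1u+\Lambda_2g).
\]

\textbf{Step 2: The best response.}
We have $J_g(u)=\|u\|^2+\|y\|^2$, where
\[
y=\big(M^{1/2}(x-\widehat F_1g),\;G^{1/2}(x(T)-\widehat F_2g(T))\big)
\]
lies in the Hilbert space $\cM(H)\oplus L^2(\Omega;H)$. The linear map $(x,g)\mapsto y$ does not depend on $\theta$ and has norm at most $c$. By Step 1, $y=y_0+\Gamma_1u+\Gamma_2g$ with $y_0,\Gamma_1,\Gamma_2$ stable. Thus $J_g$ is a strictly convex quadratic function on $\cU$, and its unique minimizer is
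\[
u=-(I+\Gamma_1^*\Gamma_1)^{-1}\Gamma_1^*(y_0+\Gamma_2g)=:v+\Phi g .
\]
Since $\Gamma_1^*\Gamma_1\ge0$, the inverse exists and has norm at most $1$. Hence $v$ and $\Phi$ are stable.

\textbf{Step 3: Consistency.}
Take expectations in \eqref{eq:mild}. The pair $(g,u)$ is an equilibrium if and only if $u=v+\Phi g$ and
\[
\big(I-\E\Lambda_1\Phi-\E\Lambda_2\big)g=\E a+\E\Lambda_1v .
\]
By \eqref{eq:small}, $\|\E\Lambda_1\Phi+\E\Lambda_2\|\le c\sqrt T$, which is at most $\frac12$ after decreasing $T^\star$. The operator on the left therefore has a stable inverse on $\cG$. So there is exactly one solution $g$, and it is stable. Then $\fR(\theta)=v+\Phi g$ is stable too, which is the claim.
\end{proof}

\section{Proofs of the Deviation, Approximation and Learning Guarantees}\label{sec:learn}

\subsection{The Deviation Bound}

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
Implied constants depend only on $b,r_0,r$. Write $\zeta_i=\langle X,e_i\rangle$. Since $\|X\|\le\sum_i|\zeta_i|$, the variable $\|X\|$ has sub-Gaussian norm $O(1)$.

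\textbf{Step 1: Reduction to finitely many test functions.}
Let $\cZ\subset\cH$ be a set of $m$ points that contains $0$. Let $q(\theta)$ be the point of $\cZ$ nearest to $\theta$, with ties broken in a fixed order, and let $d(\theta)=\|\theta-q(\theta)\|$. Then $d(\theta)\le\|\theta\|$ and $\|q(\theta)\|\le2\|\theta\|$. For each choice of signs $s:\cZ\to\{-1,1\}$, define
\[
\chi_s(\theta)=s(q(\theta))\,\|q(\theta)\|-d(\theta).
\]
Put $\nu=\mu-\mu_N$, and let $\varphi$ be $1$-Lipschitz. We may assume $\varphi(0)=0$. Then $|\varphi(z)|\le\|z\|$ and $|\varphi-\varphi\circ q|\le d$, so
\[
|\nu\varphi|\le\sum_{z\in\cZ}\|z\|\,|\nu(q=z)|+\mu d+\mu_Nd=\max_s\nu\chi_s+2\mu d .
\]
Since $|\chi_s(\theta)|\le3\|\theta\|$, each $\chi_s(X)$ has sub-Gaussian norm $O(1)$. Apply Hoeffding's inequality (F4) with $t=m+\log(2/\delta)$ to each of the $2^m$ functions $\chi_s$. The total failure probability is at most $2^m\cdot2e^{-t}\le\delta$. Outside this event, every $1$-Lipschitz $\varphi$ satisfies
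\begin{equation}\label{eq:onegrid}
|\nu\varphi|\le2\mu d+O\Big(\sqrt{m/N}+\sqrt{\log(2/\delta)/N}\Big).
\end{equation}

\textbf{Step 2: The grid.}
For an integer $n\ge1$, take
\[
\cZ=\Big\{\sum_{i\le n}z_ie_i:\ z_i\in e^{-r_0n}\mathbb Z,\ |z_i|\le ne^{-r_0i}\Big\},
\qquad m\le\prod_{i\le n}3ne^{r_0(n-i)}\le(3n)^ne^{r_0n^2/2}.
\]
Clip each of the first $n$ coordinates of $X$ to its permitted interval and round it toward zero. This produces a point of $\cZ$, so
\[
d(X)\le ne^{-r_0n}+\sum_{i\le n}\big(|\zeta_i|-ne^{-r_0i}\big)_++\sum_{i>n}|\zeta_i| .
\]
Markov's inequality gives $\mathbb P(|\zeta_i|>te^{-r_0i})\le2e^{-t^2/b^2}$. Hence each term of the first sum has mean at most $\int_n^\infty2e^{-t^2/b^2}dt=O(e^{-r_0n})$, and $\E|\zeta_i|=O(e^{-r_0i})$. It follows that $\mu d=O(ne^{-r_0n})$.

Fix $\beta$ with $\sqrt{r/r_0}<\beta<1$, and take $n=1+\lfloor\beta\sqrt{2\log N/r_0}\rfloor$. Then
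\[
\mu d=O\Big(ne^{-\sqrt{2\beta^2r_0\log N}}\Big),\qquad m\le N^{\beta^2+o(1)}\quad(N\to\infty).
\]
Because $\beta^2r_0>r$ and $\beta^2<1$, both $\mu d$ and $\sqrt{m/N}$ are $O(e^{-\sqrt{2r\log N}})$ for $N\ge1$. Substituting in \eqref{eq:onegrid} completes the proof.
\end{proof}

\subsection{The Approximation Guarantee}

\begin{lemma}[Finite-Dimensional Approximation]\label{lem:net}
For $k\ge1$ and $L\ge0$ there is $C(k,L)$ with the following property. For every $L$-Lipschitz $h:\R^k\to\R^k$ there is an $L$-Lipschitz ReLU network $\hat h:\R^k\to\R^k$, with two hidden layers and size at most $C(k,L)$, such that $\|\hat h-h\|\le1/k$ on $[-k,k]^k$. All norms are Euclidean.
\end{lemma}

\begin{proof}
Constants can be put in the output bias, so assume $h(0)=0$ and $L>0$.

\textbf{Step 1: A trigonometric polynomial.}
Let $w$ be the $4k$-periodic function with $w(t)=t$ on $[-k,k]$ and $w(t)=2k-t$ on $[k,3k]$, applied coordinatewise. Then $h\circ w$ is periodic, $L$-Lipschitz, bounded by $Lk^{3/2}$, and equal to $h$ on the cube $[-k,k]^k$. Convolving it with a Fej\'er kernel (F5) gives a finite sum
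\[
p(z)=\sum_jv_j\cos(\langle\omega_j,z\rangle+\beta_j),\qquad v_j\in\R^k,\quad\beta_j\in\{0,\pi/2\}.
\]
As an average of translates of $h\circ w$, the map $p$ is $L$-Lipschitz and bounded by $Lk^{3/2}$. In particular its Fourier coefficients satisfy $\|v_j\|\le2Lk^{3/2}$. Moreover, $\|p-h\circ w\|$ is at most $L$ times the first absolute moment of the kernel on $[-2k,2k]^k$. We choose the order of the kernel, depending only on $k$ and $L$, to make this at most $1/(2k)$.

\textbf{Step 2: A piecewise linear cosine.}
Let $c_\tau$ be the piecewise linear interpolant of $\cos$ at the nodes $\tau\mathbb Z$. Since $\cos$ and its derivative are $1$-Lipschitz, $c_\tau-\cos$ is bounded by $\tau$ and is $\tau$-Lipschitz. Replace $\cos$ by $c_\tau$ in $p$, and call the result $p_\tau$. Then $p_\tau-p$ is bounded by $\lambda\tau$ and is $\lambda\tau$-Lipschitz, where $\lambda=\lambda(k,L)$ is an upper bound for $\sum_j\|v_j\|(1+\|\omega_j\|)$.

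The projection $\Pi$ onto the cube is $1$-Lipschitz, with coordinates $\ReLU(z_i+k)-\ReLU(z_i-k)-k$. Therefore
\[
\hat h=\frac{L}{L+\lambda\tau}\;p_\tau\circ\Pi
\]
is $L$-Lipschitz on all of $\R^k$. On the cube, $\|\hat h-p\|\le\lambda\tau(1+k^{3/2})$, and we choose $\tau$ to make this bound $1/(2k)$.

One hidden layer computes $\Pi$. The arguments $\langle\omega_j,\Pi(z)\rangle+\beta_j$ stay in a bounded interval, on which $c_\tau$ is a constant plus a finite linear combination of shifted ReLUs. These form the second hidden layer. The number of units depends only on $k$ and $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
The maps $P_k$, $E_k$ and their adjoints have norm at most $1$. Apply Lemma~\ref{lem:net} to $h(z)=E_k^*(f(P_k^*z)-y^\dagger)$, and set $\Psi_k=y^\dagger+E_k\circ\hat h\circ P_k\in\RNO_{C(k,L)}$. For $\|\theta\|\le k$,
\begin{equation}\label{eq:err}
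\|\Psi_k(\theta)-f(\theta)\|\le\frac1k+L\,\|(I-P_k^*P_k)\theta\|+\|(I-E_kE_k^*)(f(\theta)-y^\dagger)\| .
\end{equation}
The last two norms are tails of orthonormal expansions, so the right side tends to $0$.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Psi_k$ from Proposition~\ref{prop:approx}. We have
\[
\|\Psi_k(\theta)-f(\theta)\|\le\sup_j\|\Psi_j(0)-f(0)\|+2L\|\theta\|,
\]
so $\Risk(\Psi_k)\to0$ by dominated convergence. Fix $k$ with $\Risk(\Psi_k)\le\varepsilon$, and take any $C\ge C(k,L)$.

For every $\Psi\in\RNO_C$, the function $\|\Psi-f\|$ is $2L$-Lipschitz. On the event of Proposition~\ref{prop:dev}, every minimizer therefore satisfies
\begin{equation}\label{eq:chain}
\Risk(\widehat\Psi)\le\Risk_N(\widehat\Psi)+\tfrac12\kappa L\Delta_{N,\delta}
\le\Risk_N(\Psi_k)+\tfrac12\kappa L\Delta_{N,\delta}
\le\Risk(\Psi_k)+\kappa L\Delta_{N,\delta}.
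\end{equation}
This proves \eqref{eq:main}.
\end{proof}

If $\widehat\Psi$ minimizes $\Risk_N$ only up to an error $\gamma$, the same chain gives \eqref{eq:main} with $\varepsilon+\gamma$ in place of $\varepsilon$. So the guarantee remains useful when the infimum is not attained.

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
If $\kappa L\le1$, then \eqref{eq:main} implies \eqref{eq:printed}. This proves the second assertion, since $L_\cK\le L_0\sqrt T$. It also proves the first when $\mu$ has an atom in $\BB$: take $\cK$ to be that point, so that $L_\cK=0$.

Suppose that $\mu$ has no atom in $\BB$. By inner regularity, $\BB$ then contains compact sets of arbitrarily small positive measure. Choose one with $\log(1/\mu(\cK))\ge\max\{1,4\kappa^2L_0^2\}$. If $\delta\ge\mu(\cK)^N$, there is nothing to prove. Otherwise $s=\log(2/\delta)/N\ge\log(1/\mu(\cK))$, and
\[
\kappa L\Delta_{N,\delta}\le\kappa L_0(1+\sqrt s)\le2\kappa L_0\sqrt s\le s .
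\]
Again \eqref{eq:main} implies \eqref{eq:printed}.
\end{proof}

\begin{remark}[Network Size]
The companion result \cite[Theorem 3.4]{FKY} concerns the existence and size of exact minimizers. We make no claim about existence. Its size bound is derived, in the proof of \cite[Proposition 5.4]{FKY}, when $\cK$ and its image lie in compact ellipsoids of radius $\varepsilon$. In that regime our construction gives a size independent of $\varepsilon$.

Precisely, suppose $\cK\subseteq\varepsilon\cK_0$ and $\fR(\cK)\subseteq y^\dagger+\varepsilon\cK_1$ for fixed compact sets $\cK_0\subset\cH$ and $\cK_1\subset\cU$. Apply \eqref{eq:err} to the $L$-Lipschitz map $\theta\mapsto y^\dagger+(f(\varepsilon\theta)-y^\dagger)/\varepsilon$. The projections converge uniformly on compact sets, so the error on $\cK/\varepsilon$ is at most $1$ for some $k=k(\cK_0,\cK_1,L)$. Undoing the scaling gives a member of $\RNO_{C(k,L)}$ within $\varepsilon$ of $f$ on $\cK$. Its empirical risk is at most $\varepsilon$ when all samples lie in $\cK$. The first two inequalities of \eqref{eq:chain} then give \eqref{eq:main} for $C=C(k,L)$, with probability at least $\mu(\cK)^N-\delta$.
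\end{remark}

\appendix
\section{Quoted Background}\label{app}

\begin{itemize}
\item[(F1)] \emph{Bounded perturbations} \cite[Section III.1]{EN}. Suppose $A'$ generates a $C_0$-semigroup with $\|S'(t)\|\le M_0e^{\alpha t}$, and $A=A'+K$ with $K$ bounded. Then $A$ generates a $C_0$-semigroup with $\|S(t)\|\le M_0e^{(\alpha+M_0\|K\|)t}$, and $S(t)z-S'(t)z=\int_0^tS'(t-s)KS(s)z\,ds$ for all $z\in H$.

\item[(F2)] \emph{Stochastic integrals} \cite[Chapters 3--4]{DZ}. An adapted, mean-square continuous process has a predictable version. For a progressively measurable, square-integrable $\cL(V,H)$-valued $\phi$, the integral $\int_0^t\phi\,dW$ has mean zero, and
\[
\E\Big\|\int_0^t\phi\,dW\Big\|^2=\E\int_0^t\|\phi\,Q^{1/2}\|_{\mathcal{HS}}^2\,ds\le\tr Q\;\E\int_0^t\|\phi\|^2ds .
\]

\item[(F3)] \emph{Kirszbraun's theorem} \cite[Theorem 1.12]{BL}. An $L$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space. We use this only to define the target $\fR^\cK$.

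\item[(F4)] \emph{Hoeffding's inequality} \cite[Theorem 2.6.2 and Lemma 2.6.8]{Ver}. There is an absolute constant $c_0$ such that, for i.i.d.\ sub-Gaussian real variables $Y_1,\dots,Y_N$ and $t\ge0$,
\[
\mathbb P\Big(\Big|\frac1N\sum_{j\le N}Y_j-\E Y_1\Big|>c_0\|Y_1\|_{\psi_2}\sqrt{t/N}\Big)\le2e^{-t}.
\]

\item[(F5)] \emph{Fej\'er kernels} \cite[Chapter I]{Kat}. The Fej\'er kernels on a circle, and hence their products on a torus, are trigonometric polynomials and probability densities. They converge weakly to the point mass at $0$ as their order grows.
\end{itemize}

\end{document}
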